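\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\TS}{\mathtt{TS}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\vr}{\operatorname{vr}}
\newcommand{\spr}{\operatorname{sp}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Online Learning of Neural Networks Below the Packing Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sign networks of unrestricted width and depth on the unit ball of $\R^d$, whose first layer has margin $\gamma$ on every instance. Daniely, Mehalel and Mossel showed that their optimal mistake bound is essentially the totally-separable-packing number $\TS(d,\gamma)$, and asked how large this number is in high dimension. In fixed dimension it is of order $\gamma^{-d}$, like the ordinary packing number. We prove that in high dimension the exponent changes.
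\begin{enumerate}
\item For $d\ge\gamma^{-9}$ and every first layer, the points with margin $\gamma$ lie in only $\gamma^{-(1/2+o(1))d}$ regions, apart from a set of exponentially small volume. The exponent $1/2$ is optimal.
\item For all $d$ and $\gamma$, up to a factor $2^{O(d)}$, the number $\TS(d,\gamma)$ is smaller than the packing number by a factor $\min\{d,1/\gamma\}^{\Theta(d)}$. In particular, for $d\ge1/\gamma$ the worst-case mistake bound is at most $(C/\gamma)^{(1-c)d}$.
\item Against a smoothed adversary in high dimension, even one with exponentially weak smoothness, $\gamma^{-(1/2+o(1))d}$ rounds are necessary and sufficient for learning.
\end{enumerate}
\end{abstract}

\tableofcontents

\section{Introduction}

We work in the online model of \cite{DMM}. An adversary holds a feedforward network with sign activations, defined on the unit ball $B\subset\R^d$. In round $t$ it presents an instance $x_t\in B$. The learner guesses the network's output on $x_t$, and is then told the correct answer. The width and depth are arbitrary. The only promise is that every instance is at distance at least $\gamma$ from the hyperplane of every neuron in the first hidden layer.

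A set of points in $B$ is a \emph{$(d,\gamma)$-totally-separable packing} if any two of them lie on opposite sides of a hyperplane whose distance from \emph{all} the points is at least $\gamma$. Let $\TS(d,\gamma)$ be the largest size of such a set. By \cite[Theorem~1.1]{DMM} and its proof, the optimal number of mistakes is between $\TS(d,\gamma)$ and $\tilde O(\TS(d,\gamma)/\gamma^2)$. For the number itself, that paper gives, for $\gamma\le1/2$,
\begin{equation}\label{eq:old}
\max\left\{\left(2\left\lfloor\frac1{2\gamma\sqrt d}\right\rfloor\right)^d,\ d\right\}\le\TS(d,\gamma)\le\left(\frac{1.5}{\gamma}\right)^d,
\end{equation}
and asks for better estimates in high dimension. There are two reasons to want them.

\paragraph{The characterization has no known value in the main regime.}
Margin assumptions matter most when $d$ is much larger than $1/\gamma$. There, \eqref{eq:old} only places the mistake bound between $d$ and $(1.5/\gamma)^d$.

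\paragraph{The upper bound does not use the network.}
It holds for any labeling in which differently labeled instances are $2\gamma$ apart, and for such labelings it is tight up to $2^{O(d)}$. So the question is whether a margin in the first layer is worth more than mere distance between the classes. In fixed dimension it is not, because of the grid. We show that in high dimension it is.

\subsection{Main results}

A first layer $\cL$ is a finite set of hyperplanes, which divide $\R^d$ into \emph{regions}. The network is constant on each region. We write $U_\gamma(\cL)$ for the set of points of $B$ at distance at least $\gamma$ from every hyperplane of $\cL$. These are the instances that the adversary may use.

\subsubsection{The number of significant regions}

Our main theorem determines how many regions carry the volume of $U_\gamma(\cL)$.

\begin{theorem}\label{thm:volume}
For every $\eta\in(0,1/2)$ there are $\kappa,\gamma_0>0$ such that the following holds for all $\gamma\le\gamma_0$ and $d\ge\gamma^{-9}$. For every first layer $\cL$, there is a list of at most
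\[
\gamma^{-(1/2+\eta)d}
\]
regions that covers all of $U_\gamma(\cL)$, except for a set of volume at most $\gamma^{\kappa d}\vol(B)$.

Conversely, for some $\cL$ there are at least $(10\sqrt\gamma)^{-d}$ regions that contain congruent subsets of $U_\gamma(\cL)$, of total volume at least $10^{-d}\vol(B)$.
\end{theorem}

The second part shows that $1/2$ cannot be replaced by a smaller number. We prove Theorem~\ref{thm:volume} in Section~\ref{sec:consequences}, using the results of Sections~\ref{sec:stable}--\ref{sec:heavy}.

\subsubsection{The worst-case mistake bound}

The same argument bounds the number of all regions that meet $U_\gamma(\cL)$, however small their volume.

\begin{theorem}\label{thm:ts}
There are universal constants $c,C>0$ such that for all $d\ge1$ and $\gamma\le1/2$, writing $\mu=\min\{d,1/\gamma\}$,
\[
\left(\frac{1}{10\,\gamma\,\mu^{1/2}}\right)^d\le\TS(d,\gamma)\le\left(\frac{C}{\gamma\,\mu^{c}}\right)^d .
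\]
\end{theorem}

We prove Theorem~\ref{thm:ts} in Section~\ref{sec:consequences}. The lower bound is elementary, and the contribution is the upper bound. Together with \cite{DMM}, it shows that for $d\ge1/\gamma$ the optimal mistake bound is between $(100\gamma)^{-d/2}$ and $(C'/\gamma)^{(1-c)d}$, for a universal $C'$. By \cite[Theorem~1.2]{DMM}, the same holds with $k$ in place of $d$ for networks that depend on $k\ge1/\gamma$ unknown directions.

We do not determine the worst-case exponent. We conjecture that it is $1/2$, but our proof gives only a small $c$, which we have not computed.

\subsubsection{Smoothed adversaries}

The exponent can be determined once the instances contain a little randomness. Following \cite{RST,HRS}, call an adversary \emph{$\sigma$-smooth} if it fixes a network with first layer $\cL$, and draws each $x_t$ from a distribution on $U_\gamma(\cL)$ of density at most $1/(\sigma\vol B)$. The distribution may depend on the past. Here we take the labels to be binary.

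\begin{theorem}\label{thm:smooth}
For every $\eta\in(0,1/2)$ there are $\kappa,\gamma_0>0$ such that for all $\gamma\le\gamma_0$ and $d\ge\gamma^{-9}$:
\begin{enumerate}
\item For every $T\ge2$ there is a learner whose expected number of mistakes in $T$ rounds, against any $\sigma$-smooth adversary, is at most
\[
\gamma^{-(1/2+\eta)d}\log T+3T\gamma^{\kappa d}/\sigma .
\]
\item If $\sigma\le10^{-d}$ and $T\le\frac12(10\sqrt\gamma)^{-d}$, then for every learner some $\sigma$-smooth adversary forces at least $T/4$ mistakes in expectation.
\end{enumerate}
\end{theorem}

Thus for $\gamma^{\kappa d/2}\le\sigma\le10^{-d}$, the number of rounds needed to bring the mistake rate below $1/10$ is $\gamma^{-(1/2\pm O(\eta))d}$. In fixed dimension, a grid of spacing $4\gamma$ shows that order $\gamma^{-d}$ rounds are needed for $\sigma=10^{-d}$. We prove Theorem~\ref{thm:smooth} in Section~\ref{sec:smooth}.

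\subsection{Related work}

\subsubsection{Online learning of neural networks}

The closest work is \cite{DMM}, from which we take the model and the reduction to $\TS(d,\gamma)$. A later paper \cite{DoMM} treats online regression with ReLU networks. Our learner in Section~\ref{sec:smooth} uses experts that guess the mistake rounds of a Perceptron, as in \cite{BPS,DMM}.

\subsubsection{Totally separable packings and margin embeddings}

The densest totally separable packings of discs and of three-dimensional balls are the grid packings \cite{FF,Ker}; see the survey \cite{BL}. We know of no published upper bound on $\TS(d,\gamma)$ that improves on \eqref{eq:old} by more than a factor $2^{O(d)}$. No bound for general sphere packings can do so. The trade-off between dimension and margin for embeddings of a prescribed sign matrix is studied in \cite{BBKP}. Our bounds hold for all sign matrices at once.

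\subsubsection{Convex approximation and stability}

The exponent $d/2$ is familiar from approximating a single convex body by a polytope \cite{Dud}. Arya, da Fonseca and Mount \cite{AFM} obtained coverings of size $2^{O(d)}\epsilon^{-(d-1)/2}$ using Macbeath regions and polarity. Lemma~\ref{lem:macbeath} below is a version of this phenomenon, which we prove using Minty's parametrization of monotone sets \cite{Min}. The main new step is to find, in an arbitrary arrangement, a convex body to which it can be applied.

The splitting argument in Lemma~\ref{lem:pure} resembles those of stable regularity \cite{MS} and globally stable learning \cite{BLM}. We also borrow the choice of a subset of least expansion from Petridis \cite{Pet}, and ball growing from \cite{LR}.

\section{Technical Overview}

Let $Q\subset U_\gamma(\cL)$ be a $\gamma$-separated set with nearly $\gamma^{-d}$ points. We want a region that contains roughly a $\gamma^{d/2}$ fraction of $Q$. We find it by repeatedly passing to a subset, which is contained in a translate of a symmetric convex body $G$. We track the largest variation $\tau$ over $G$ of a neuron that still cuts the subset. When $\tau$ falls below $\gamma$, no neuron cuts it.

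Shrinking $G$ by a factor $\zeta$ multiplies $\tau$ by $\zeta$ and keeps a $\zeta^d$ fraction of the volume. This only gives the packing bound. We need the same drop in $\tau$ while keeping a $\zeta^{d/2}$ fraction.

\subsection{Technical overview: one convex body}

Suppose that $Q$ lies within distance $\zeta$ of a ball of radius about one that no neuron cuts. A cap of height $\zeta$ has radius about $\sqrt\zeta$. A neuron that cuts this cap misses the ball, so it is nearly tangent, and it varies by only $O(\zeta)$ on the cap. This is the desired trade-off. For a general convex body, Macbeath regions play the role of caps (Section~\ref{sec:macbeath}).

\subsection{Technical overview: finding the body}

For a point $y$ near $Q$, add a little Gaussian noise to $y$ and round the result to the nearest point of $Q$. After conditioning on an event whose probability does not depend on $d$, the \emph{mean} of the rounded point has margin $\gamma/2$. We label $y$ by the region of this mean.

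Sudakov's inequality shows that few labels occur near any one point (Section~\ref{sec:stable}). This is where we use high dimension, and the fact that every neuron has a margin on every point. If the neighborhood of $Q$ grows slowly when it is thickened, then so does one of the label classes. By the Brunn--Minkowski inequality, that class is large. Its region supplies the convex body.

\subsection{Technical overview: the iteration}

If instead the neighborhood of $Q$ grows quickly, we halve $G$. This decreases the volume per point of the neighborhood. Since $Q$ is almost as large as a separated set can be, the volume per point is close to its minimum from the start, and so such steps cost little in total (Section~\ref{sec:heavy}).

\section{Definitions and technical background}

\subsection{Notation}

Logarithms are natural unless a base is shown. The Euclidean norm is $\|\cdot\|$. A set is \emph{$\gamma$-separated} if its points are at distance at least $\gamma$ from each other. A \emph{symmetric body} is a compact convex set $G=-G$ with nonempty interior, and $\|\cdot\|_G$ is the norm with unit ball $G$. We write $h_K(w)=\max_{x\in K}\ip wx$ and $K^\circ=\{w:h_K(w)\le1\}$. Sums of sets are Minkowski sums. The \emph{volume radius} of a set $A$ is
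\[
\vr(A)=\bigl(\vol(A)/\vol(B)\bigr)^{1/d}.
\]

\subsection{Neurons and regions}

A \emph{neuron} is a function $f(x)=\ip wx+b$ with $\|w\|=1$, and $\cL$ is a finite set of neurons. Thus $U_\gamma(\cL)=\{x\in B:|f(x)|\ge\gamma\text{ for all }f\in\cL\}$. A \emph{region} is a connected component of the set where no neuron of $\cL$ vanishes. Regions are convex. A neuron \emph{cuts} a set if it takes both signs on it. In these terms, a $(d,\gamma)$-totally-separable packing is a subset of some $U_\gamma(\cL)$ with at most one point in each region.

\subsection{Convex geometry}

We use the following published results. All unspecified constants are universal. The book \cite{AGM} covers all of them except the second.

\begin{description}
\item[Brunn--Minkowski.] $\vr(A+A')\ge\vr(A)+\vr(A')$ for nonempty compact $A,A'$.

\item[Pl\"unnecke--Ruzsa] (\cite{Ruz}; see \cite[Section~2.2]{FMZ}). Let $A$ be compact with positive volume and let $H$ be a convex body, with $\vol(A+H)\le t\vol(A)$. For every integer $m\ge1$ there is a nonempty compact $A'\subset A$ with $\vol(A'+mH)\le2t^m\vol(A')$.

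\item[Rogers--Shephard] \cite{RS}. $\vr(K-K)\le4\vr(K)$ for every convex body $K$.

\item[Bourgain--Milman] \cite{BM}. $\vr(G)\vr(G^\circ)\ge c$ for every symmetric body $G$.

\item[Milman's position] \cite{Mil}. Every symmetric body has a linear image $G$ with $\vr(G)=1$ such that each of $G$ and $G^\circ$ is covered by $C^d$ translates of $B$.
\end{description}

\subsection{Gaussian inequalities}

Let $g$ be a standard Gaussian vector in $\R^d$. Sudakov's inequality \cite{Ver} states that for $\gamma$-separated points $m_1,\dots,m_n$,
\begin{equation}\label{eq:sudakov}
\E\max_i\ip g{m_i}\ge c\gamma\sqrt{\log n}.
\end{equation}
The Donsker--Varadhan inequality states that for probability measures $\nu,\nu_0$ and a function $\varphi$,
\begin{equation}\label{eq:dv}
\E_\nu\varphi\le\KL(\nu\|\nu_0)+\log\E_{\nu_0}e^{\varphi}.
\end{equation}
A $1$-Lipschitz function $\varphi$ satisfies $\E e^{t(\varphi(g)-\E\varphi(g))}\le e^{t^2/2}$. Hence, for an event $\mathcal E$ of probability at least $e^{-k}$, inequality \eqref{eq:dv} gives
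\begin{equation}\label{eq:cond}
\E[\varphi(g)\mid\mathcal E]\le\E\varphi(g)+\sqrt{2k}.
\end{equation}

\subsection{Parameters}\label{sec:parameters}

Throughout Sections~\ref{sec:stable}--\ref{sec:heavy} we fix $\cL$, and a number $0<\zeta\le10^{-3}$ such that $1/(16\zeta)$ is an integer. We assume that $\gamma$ is sufficiently small in terms of $\zeta$, and that $d\ge\gamma^{-9}$. In particular, $2^{1/d}\le e^\zeta$. We put
\[
k=\frac4{\gamma^2}\log\frac4\gamma,
\]
and fix $\delta\in[\gamma^{9/2}/2,\gamma^{9/2}]$ such that $\zeta/(2\delta)$ is an integer.

\section{A stable assignment of regions}\label{sec:stable}

The following lemma assigns a nearby region to every point close to $Q$, in such a way that few regions are used near any one point. The bound depends on neither $|Q|$ nor $|\cL|$.

\begin{lemma}\label{lem:stable}
Let $Q\subset U_\gamma(\cL)$ be finite and nonempty, and let $G\subset B$ be a symmetric body with $\gamma B\subset\zeta G$. For every region $R$ there are a compact set $A_R$ and a compact convex set $Z_R\subset R\cap\conv Q$, possibly empty, such that:
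\begin{enumerate}
\item The sets $A_R$ cover $Q+\zeta G$.
\item $A_R\subset Z_R+2\zeta G$ for every $R$.
\item Every point of $\R^d$ belongs to at most $e^{\delta d}$ of the sets $A_R+\delta G$.
\end{enumerate}
\end{lemma}

We first show that mild conditioning gives the mean of a distribution a margin.

\begin{lemma}\label{lem:pure}
Let $X$ be a random point of a finite set $Q\subset U_\gamma(\cL)$. There is $F\subset Q$ with $\Pr[X\in F]\ge e^{-k}$ and $\E[X\mid X\in F]\in U_{\gamma/2}(\cL)$.
\end{lemma}

\begin{proof}
Start with $F=Q$, and let $m=\E[X\mid X\in F]$. Suppose that $|f(m)|<\gamma/2$ for some $f\in\cL$. Split $F$ into $F_+$ and $F_-$ according to the sign of $f$. Both parts have positive probability, since otherwise $|f(m)|\ge\gamma$. Let $\pi_\pm$ be their conditional probabilities and $m_\pm$ their conditional means.

We have $f(m_+)\ge\gamma$ and $f(m_-)\le-\gamma$. Therefore
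\[
\gamma/2\le f(m)-f(m_-)=\pi_+\bigl(f(m_+)-f(m_-)\bigr)\le2\pi_+.
\]
So $\pi_+\ge\gamma/4$, and likewise $\pi_-\ge\gamma/4$. Also $\|m_\pm-m\|\ge\gamma/2$, and hence
\[
\pi_+\|m_+\|^2+\pi_-\|m_-\|^2\ge\|m\|^2+\gamma^2/4 .
\]
Replace $F$ by the part whose mean has the larger norm, and repeat. All means lie in $B$, so this stops after at most $4/\gamma^2$ steps. The final set has probability at least $(\gamma/4)^{4/\gamma^2}=e^{-k}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
For $u\in\R^d$, let $X(u)$ be the point of $Q$ nearest to $u$ in $\|\cdot\|_G$, with ties broken by a fixed order. Let $s=\gamma/(4\sqrt d)$, and let $N_y$ be the law of $u=y+sg$. For nonempty $F\subset Q$, put
\[
m(y,F)=\E_{N_y}[X\mid X\in F].
\]
Let $Z_R=R\cap U_{\gamma/2}(\cL)\cap\conv Q$, which is compact and convex. Let $A_R$ consist of those $y\in Q+\zeta G$ for which some $F$ satisfies
\begin{equation}\label{eq:good}
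N_y(X\in F)\ge e^{-k}\qquad\text{and}\qquad m(y,F)\in Z_R .
\end{equation}
Both $N_y(X\in F)$ and $m(y,F)$ are continuous in $y$, and there are finitely many $F$. So $A_R$ is compact. The first item follows from Lemma~\ref{lem:pure}.

For the second item, let $y\in A_R$, and let $F$ satisfy \eqref{eq:good}. Some point of $Q$ is within $\zeta$ of $y$ in $\|\cdot\|_G$, and $\|\cdot\|_G\le(\zeta/\gamma)\|\cdot\|$. Thus
\[
\|X(y+sg)-y\|_G\le\zeta+2\|sg\|_G\le\zeta+\frac{\zeta\|g\|}{2\sqrt d}.
\]
By \eqref{eq:cond}, $\E[\|g\|\mid X\in F]\le\sqrt d+\sqrt{2k}\le2\sqrt d$. Hence $\|m(y,F)-y\|_G\le2\zeta$.

For the third item, suppose that $z\in A_{R_i}+\delta G$ for distinct regions $R_1,\dots,R_n$. Since $G\subset B$, there are $y_i\in A_{R_i}$ with $\|y_i-z\|\le\delta$. Choose $F_i$ as in \eqref{eq:good}, and let $\nu_i$ be $N_{y_i}$ conditioned on $X\in F_i$. The means $m_i=\E_{\nu_i}X$ lie in distinct regions and have margin $\gamma/2$, so they are $\gamma$-separated.

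Put $a_i=(y_i-z)/s$. At the point $u=y_i+sg$, the logarithm of $dN_{y_i}/dN_z$ equals $\ip g{a_i}+\|a_i\|^2/2$. By \eqref{eq:cond},
\[
\KL(\nu_i\|N_z)\le k+\|a_i\|\sqrt{2k}+\frac{\|a_i\|^2}2\le2k+\|a_i\|^2\le D,
\qquad\text{where } D=2k+\frac{16\delta^2d}{\gamma^2}.
\]
For every $h\in\R^d$ and $t>0$, inequality \eqref{eq:dv} now gives
\[
t\max_i\ip h{m_i}\le D+\log\E_{N_z}e^{t\ip hX}.
\]
Take the expectation over a standard Gaussian $h$. By Jensen's inequality and $\|X\|\le1$, the last term contributes at most $t^2/2$. Choosing $t=\sqrt{2D}$ gives $\E\max_i\ip h{m_i}\le\sqrt{2D}$. By \eqref{eq:sudakov},
\[
\log n\le C\left(\frac k{\gamma^2}+\frac{\delta^2d}{\gamma^4}\right)
\le C\left(8\sqrt\gamma\log\frac4\gamma+\sqrt\gamma\right)\delta d,
\]
where we used $\delta d\ge\gamma^{-9/2}/2$ and $\delta\le\gamma^{9/2}$. For small $\gamma$ this is at most $\delta d$.
\end{proof}

\section{Points near a convex body}\label{sec:macbeath}

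In this section $G$ is a symmetric body, and $K$ is a convex body contained in a translate of $2G$. For $x$ in the interior of $K$, the \emph{Macbeath region} \cite{Mac}, translated to the origin, is
\[
M(x)=\{u:x+u\in K\text{ and }x-u\in K\}.
\]
It is a symmetric body, and $M(x)\subset(K-K)/2\subset2G$.

Let $a_w(x)=h_K(w)-\ip wx$. Then $M(x)=\{u:|\ip wu|\le a_w(x)\text{ for all }w\}$. We use the Thompson-type metric
\[
\dist_K(x,y)=\sup_{\|w\|=1}\left|\log\frac{a_w(x)}{a_w(y)}\right|
\]
on the interior of $K$, and write $B_K(x,t)$ for its closed balls. Since $a_w(x)-a_w(y)=\ip w{y-x}$, we have
\begin{align}
\dist_K(x,y)\le t\quad&\Longrightarrow\quad y\in x+(e^t-1)M(x)\ \text{ and }\ M(y)\subset e^tM(x),\label{eq:m1}\\
y\in x+tM(x),\ t<1\quad&\Longrightarrow\quad\dist_K(x,y)\le-\log(1-t)\ \text{ and }\ M(y)\subset(1+t)M(x).\label{eq:m2}
\end{align}

\subsection{Most Macbeath regions are large}

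If $y+\zeta G\subset K$, then $\vr(M(y))\ge\zeta\vr(G)$. Outside a small set, $\zeta$ can be replaced by a multiple of $\sqrt\zeta$.

\begin{lemma}\label{lem:macbeath}
There is a universal $C_0$ such that for every $\theta>0$, the set
\[
E_\theta=\bigl\{y:y+\zeta G\subset K\text{ and }\vr(M(y))\le\theta\sqrt\zeta\vr(G)\bigr\}
\]
satisfies $\vr(E_\theta)\le C_0\theta\vr(G)$.
\end{lemma}

\begin{proof}
The claim is invariant under translating $K$, and under applying an invertible linear map to both bodies. So assume that $K\subset2G$ and that $G$ is in Milman's position. Then $\vr(G)=1$ and $\vr(2G+G^\circ)\le C$.

For $y\in E_\theta$, let $W(y)=\zeta(K-y)^\circ=\{w:a_w(y)\le\zeta\}$. This set contains the origin, and it lies in $G^\circ$ because $\zeta G\subset K-y$. Moreover,
\[
\zeta M(y)^\circ=\conv\bigl(W(y)\cup-W(y)\bigr)\subset W(y)-W(y).
\]
The Rogers--Shephard and Bourgain--Milman inequalities give
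\begin{equation}\label{eq:W}
\vr(W(y))\ge\frac{c\zeta}{4\vr(M(y))}\ge\frac{c\sqrt\zeta}{4\theta}.
\end{equation}

Consider the compact set $\Sigma=\{(y,w):y\in E_\theta,\ w\in W(y)\}\subset\R^{2d}$. If $(y,w),(y',w')\in\Sigma$, then $\ip w{y'-y}\le\zeta$ and $\ip{w'}{y-y'}\le\zeta$. If also $y+w=y'+w'$, adding these inequalities gives $\|y-y'\|^2\le2\zeta$.

The map $(y,w)\mapsto(y,y+w)$ preserves volume. In the image of $\Sigma$, the second coordinate lies in $2G+G^\circ$, and it confines the first to a ball of radius $\sqrt{2\zeta}$. Thus $\Sigma$ has volume at most $(C\sqrt{2\zeta})^d\vol(B)^2$. Comparing with \eqref{eq:W}, we obtain $\vr(E_\theta)\cdot c\sqrt\zeta/(4\theta)\le C\sqrt{2\zeta}$.
\end{proof}

\subsection{Passing to one Macbeath region}

The next quantity measures the volume per point of a neighborhood of a finite set.

\begin{definition}
The \emph{spread} of a finite nonempty set $Q$ with respect to a symmetric body $G$ is
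\[
\spr(Q,G)=\vr(Q+\zeta G)\,/\,|Q|^{1/d}.
\]
\end{definition}

\begin{lemma}\label{lem:carve}
Let $Q$ be a finite nonempty subset of the interior of $K$. There are $x\in Q$ and a nonempty $Q'\subset Q$ such that, with $G'=M(x)/3$:
\begin{enumerate}
\item $Q'\subset x+G'$, and $G'\subset M(y)/2$ for all $y\in Q'$.
\item $\spr(Q',G')\le e^{34\zeta}\spr(Q,G)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A ball $B_K(x,1/4)$ contains at most $8^d$ points at pairwise $\dist_K$-distance more than $1/8$. Indeed, the balls of radius $1/16$ around such points are disjoint. By \eqref{eq:m1} and \eqref{eq:m2}, they lie in $x+(e^{5/16}-1)M(x)$, and each contains a translate of $(1-e^{-1/16})e^{-1/4}M(x)$. The ratio of these two factors is less than $8$.

Start with $P=Q$, and repeat the following until $P$ is empty. Choose $x\in P$ that maximizes $|P\cap B_K(x,1/8)|$, and let $n(t)=|P\cap B_K(x,t)|$. By the previous paragraph, $P\cap B_K(x,1/4)$ is covered by $8^d$ balls of radius $1/8$ with centers in $P$. So $n(1/4)\le8^dn(1/8)$. Dividing $[1/8,1/4]$ into $1/(16\zeta)$ equal intervals, we find $t\in[1/8,1/4]$ with
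\[
n(t+2\zeta)\le8^{16\zeta d}n(t)\le e^{34\zeta d}n(t).
\]
Record the piece $P\cap B_K(x,t)$ and its center $x$, and delete $B_K(x,t+2\zeta)$ from $P$.

This produces pieces $Q_j$ with centers $x_j$. Distinct pieces are at $\dist_K$-distance more than $2\zeta$, and $\sum_j|Q_j|\ge e^{-34\zeta d}|Q|$. Put $G_j=M(x_j)/3\subset G$. Since $e^{1/4}-1<1/3$ and $e^{1/4}/3<1/2$, every piece satisfies the first item, by \eqref{eq:m1}.

For $y\in Q_j$, \eqref{eq:m2} then gives $y+\zeta G_j\subset B_K(y,\zeta)$. Hence the sets $Q_j+\zeta G_j$ are disjoint subsets of $Q+\zeta G$, and
\[
\frac{\sum_j\vol(Q_j+\zeta G_j)}{\sum_j|Q_j|}\le e^{34\zeta d}\,\frac{\vol(Q+\zeta G)}{|Q|}.
\]
So some piece satisfies the second item.
\end{proof}

\section{Finding a region with many points}\label{sec:heavy}

All our upper bounds follow from the next statement.

\begin{theorem}\label{thm:heavy}
For every $\eta\in(0,1/2)$ there are $\kappa\in(0,\eta/2]$ and $\gamma_0>0$ such that the following holds for all $\gamma\le\gamma_0$, $d\ge\gamma^{-9}$ and $\cL$. If $Q\subset U_\gamma(\cL)$ is $\gamma$-separated and $|Q|\ge\gamma^{-(1-\kappa)d}$, then some region contains at least $\gamma^{(1/2+\eta)d}|Q|$ points of $Q$.
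\end{theorem}

\subsection{One step}

\begin{definition}
A \emph{state} is a triple $(Q,G,\tau)$, where $G\subset B$ is a symmetric body, $Q\subset U_\gamma(\cL)$ is a finite nonempty set contained in a translate of $G$, and every neuron $f(x)=\ip wx+b$ of $\cL$ that cuts $Q$ satisfies $h_G(w)\le\tau$.
\end{definition}

\begin{lemma}\label{lem:step}
There is a universal $c_1>0$ with the following property. For every state $(Q,G,\tau)$ with $\gamma B\subset\zeta G$, there is a state $(Q',G',\tau')$ with $Q'\subset Q$ of one of two kinds:
\begin{description}
\item[Sparse step.] $G'=G/2$, \ $\tau'=\tau/2$, \ and $\spr(Q',G')\le e^{-\zeta}\spr(Q,G)$.
\item[Dense step.] $G'\supset(\zeta/2)G$, \ $\vr(G')\ge c_1\sqrt\zeta\vr(G)$, \ $\tau'=3\zeta\tau$, \ and $\spr(Q',G')\le e^{50\zeta}\spr(Q,G)$.
\end{description}
\end{lemma}

\begin{proof}
Replace $Q$ by a nonempty subset of least spread with respect to $G$. The triple remains a state, and the spread does not increase. Writing $\lambda=\vol(Q+\zeta G)/|Q|$, we now have
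\begin{equation}\label{eq:minimal}
\vol(P+\zeta G)\ge\lambda|P|\qquad\text{for all }P\subset Q.
\end{equation}

\paragraph{The sparse case.}
Suppose that $\vr(Q+\frac\zeta2G)\le e^{-2\zeta}\vr(Q+\zeta G)$. Put $G'=G/2$, so that $\spr(Q,G')\le e^{-2\zeta}\spr(Q,G)$. For $z\in\R^d$ let $Q_z=Q\cap(z+G')$. The set $Q_z+\zeta G'$ lies in both $Q+\zeta G'$ and $z+(1+\zeta)G'$. Therefore
\[
\int|Q_z|\,dz=|Q|\vol(G'),\qquad
\int\vol(Q_z+\zeta G')\,dz\le(1+\zeta)^d\vol(Q+\zeta G')\vol(G').
\]
So some nonempty $Q_z$ has $\spr(Q_z,G')\le(1+\zeta)\spr(Q,G')\le e^{-\zeta}\spr(Q,G)$. Taking $Q'=Q_z$ gives a sparse step.

From now on assume that $\vr(Q+\zeta G)<e^{2\zeta}\vr(Q+\frac\zeta2G)$. We construct a dense step.

\paragraph{A large set near one region.}
Divide $[\zeta/2,\zeta]$ into $\zeta/(2\delta)$ intervals of length $\delta$. For the left endpoint $r$ of one of them, the set $A=Q+rG$ satisfies $\vr(A+\delta G)\le e^{4\delta}\vr(A)$. Apply Lemma~\ref{lem:stable}. Its third and first items give
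\[
\sum_R\vol\bigl((A_R\cap A)+\delta G\bigr)\le e^{\delta d}\vol(A+\delta G)\le e^{5\delta d}\sum_R\vol(A_R\cap A).
\]
Fix a region $R$ for which $A_R\cap A$ has positive volume, and for which adding $\delta G$ multiplies this volume by at most $e^{5\delta d}$. The Pl\"unnecke--Ruzsa inequality, with $H=\delta G$ and $m=2\zeta/\delta$, gives a nonempty compact $A'\subset A_R\cap A$ with
\begin{equation}\label{eq:slow}
\vr(A'+2\zeta G)\le2^{1/d}e^{10\zeta}\vr(A')\le e^{11\zeta}\vr(A').
\end{equation}
By the Brunn--Minkowski inequality, the left side is at least $\vr(A')+2\zeta\vr(G)$. Since $e^{11\zeta}\le1+12\zeta$, it follows that
\begin{equation}\label{eq:large}
\vr(A')\ge\vr(G)/6 .
\end{equation}

Let $Q_1=Q\cap(A'+\zeta G)$. The set $A'$ lies in $Q+\zeta G$ and is disjoint from $(Q\setminus Q_1)+\zeta G$. By \eqref{eq:minimal},
\begin{equation}\label{eq:hall}
\vol(A')\le\lambda|Q|-\lambda|Q\setminus Q_1|=\lambda|Q_1|.
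\end{equation}

\paragraph{Removing points with small Macbeath regions.}
Let $K=Z_R+5\zeta G$. Since $Z_R\subset\conv Q$, the body $K$ lies in a translate of $2G$, and Section~\ref{sec:macbeath} applies. We have $Q_1\subset A_R+\zeta G\subset Z_R+3\zeta G$. Hence
\begin{equation}\label{eq:depth}
2\zeta G\subset M(x)\qquad\text{for all }x\in Q_1.
\end{equation}

Put $\theta=1/(12C_0)$, and let $P$ be the set of $x\in Q_1$ with $\vr(M(x))\le\frac23\theta\sqrt\zeta\vr(G)$. Suppose that $x\in P$ and $y\in x+\zeta G$. By \eqref{eq:depth}, $y+\zeta G\subset K$ and $y\in x+M(x)/2$. So $M(y)\subset\frac32M(x)$ by \eqref{eq:m2}, and $y\in E_\theta$. Using \eqref{eq:minimal}, Lemma~\ref{lem:macbeath} and \eqref{eq:large}, in this order, we get
\[
\lambda|P|\le\vol(P+\zeta G)\le12^{-d}\vol(G)\le\vol(A')/2 .
\]
By \eqref{eq:hall}, the set $Q_2=Q_1\setminus P$ has at least $\vol(A')/(2\lambda)$ points. Also $Q_2+\zeta G\subset A'+2\zeta G$. So \eqref{eq:slow} gives
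\[
\spr(Q_2,G)\le2^{1/d}e^{11\zeta}\spr(Q,G)\le e^{12\zeta}\spr(Q,G).
\]

\paragraph{The new state.}
Apply Lemma~\ref{lem:carve} to $Q_2$, obtaining $x\in Q_2$, a set $Q'$, and $G'=M(x)/3$. Then $Q'\subset x+G'$ and $\spr(Q',G')\le e^{46\zeta}\spr(Q,G)$. By \eqref{eq:depth} and $M(x)\subset2G$, we have $(\zeta/2)G\subset G'\subset G\subset B$. Since $x\notin P$, we have $\vr(G')\ge c_1\sqrt\zeta\vr(G)$ with $c_1=2\theta/9$.

It remains to check the value of $\tau'$. Let $f\in\cL$ cut $Q'$, and let $w$ be its weight vector. Then $f$ cuts $Q$, so $h_G(w)\le\tau$. The set $Z_R$ lies in one region. After changing the sign of $f$ if necessary, we therefore have $f>0$ on $Z_R$, and so $f>-5\zeta\tau$ on $K$. Choose $y\in Q'$ with $f(y)<0$. For $u\in M(y)$, both $y+u$ and $y-u$ lie in $K$, which gives
\[
|\ip wu|<f(y)+5\zeta\tau<5\zeta\tau .
\]
Since $G'\subset M(y)/2$, we conclude that $h_{G'}(w)\le3\zeta\tau$.
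\end{proof}

\subsection{The iteration}

\begin{proof}[Proof of Theorem~\ref{thm:heavy}]
We choose $\zeta$ in terms of $\eta$ at the end, and set $\kappa=\zeta^2$. Let $\ell=\log(1/\gamma)$.

Begin with the state $(Q,B,1)$, whose spread is at most $2|Q|^{-1/d}$, and apply Lemma~\ref{lem:step} repeatedly. After $p$ sparse steps and $q$ dense steps, put $\rho=2^{-p}(\zeta/2)^q$. By induction, the current state $(Q^*,G,\tau)$ satisfies
\begin{equation}\label{eq:inv}
\rho B\subset G,\qquad\tau=6^q\rho,\qquad\vr(G)\ge2^{-p}(c_1\sqrt\zeta)^q,\qquad\spr(Q^*,G)\le2e^{(50q-p)\zeta}|Q|^{-1/d}.
\end{equation}
Stop as soon as $\rho<2\gamma/\zeta^2$. Each step multiplies $\rho$ by $1/2$ or by $\zeta/2$. So the process ends, and $\rho\ge\gamma/\zeta$ at all times. In particular, the hypothesis $\gamma B\subset\zeta G$ always holds. From now on, the notation refers to the final state.

We first bound the number of steps. Since $\zeta^q\ge\rho\ge\gamma$, we have $q\le\ell/\log(1/\zeta)$. The set $Q^*$ is $\gamma$-separated and $\gamma B\subset\zeta G$, so $\spr(Q^*,G)\ge\gamma/2$. Since $|Q|^{-1/d}\le\gamma^{1-\kappa}$, the last inequality in \eqref{eq:inv} gives $(p-50q)\zeta\le\kappa\ell+\log4$. Thus
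\begin{equation}\label{eq:p}
p\le50q+\zeta\ell+2/\zeta .
\end{equation}

Next we pass to a single region. Let $t=\gamma/(2\tau)$, so that $\zeta^26^{-q}/4\le t\le1$. Since $Q^*$ lies in a translate of $G$, averaging over translates of $tG$ gives one that contains a subset $Q^{**}\subset Q^*$ with
\[
|Q^{**}|\ge\left(\frac t{1+t}\right)^d|Q^*|\ge(t/2)^d|Q^*|.
\]
A neuron that cuts $Q^{**}$ also cuts $Q^*$, so it varies by at most $2t\tau=\gamma$ on $Q^{**}$. But a neuron that cuts a subset of $U_\gamma(\cL)$ varies by at least $2\gamma$ on it. Hence $Q^{**}$ lies in one region.

Finally we count its points. We have $|Q^*|^{1/d}\ge\zeta\vr(G)/\spr(Q^*,G)$. By \eqref{eq:inv}, \eqref{eq:p} and $\zeta^{q/2}\ge\sqrt\gamma$,
\[
\left(\frac{|Q^{**}|}{|Q|}\right)^{1/d}
\ge\frac{\zeta^3}{16}\,6^{-q}e^{-50q\zeta}\,2^{-p}\,c_1^q\,\zeta^{q/2}
\ge\frac{\zeta^32^{-2/\zeta}}{16}\,e^{-C_1q-\zeta\ell}\sqrt\gamma
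\]
for a universal $C_1>0$. Choose $\zeta$ so that $C_1/\log(1/\zeta)+\zeta\le\eta/2$. Then $\kappa\le\eta/2$ and $e^{-C_1q-\zeta\ell}\ge\gamma^{\eta/2}$. Choose $\gamma_0\le\zeta^2/2$ small enough for Section~\ref{sec:parameters}, and so that $\gamma_0^{\eta/2}\le\zeta^32^{-2/\zeta}/16$. The right side is then at least $\gamma^{1/2+\eta}$.
\end{proof}

\section{Counting regions}\label{sec:consequences}

\subsection{Lower bounds}

The lower bounds use the classical packing of the sphere by caps.

\begin{lemma}\label{lem:caps}
Let $\gamma\le1/2$ and $d\ge1/\gamma$. There are $n\ge(10\sqrt\gamma)^{-d}$ neurons $f_1,\dots,f_n$ and congruent sets $\Gamma_1,\dots,\Gamma_n\subset B$ such that $f_i\ge\gamma$ on $\Gamma_i$, and $f_j\le-\gamma$ on $\Gamma_i$ for $j\ne i$. If $d\ge7$, the total volume of these sets is at least $10^{-d}\vol(B)$.
\end{lemma}

\begin{proof}
Let $v_1,\dots,v_n$ be a maximal $4\sqrt\gamma$-separated subset of the unit sphere. The balls of radius $5\sqrt\gamma$ around these points cover the shell $1-\sqrt\gamma\le\|x\|\le1$, whose volume is at least $\sqrt\gamma\vol(B)$. Hence $n\ge\sqrt\gamma(5\sqrt\gamma)^{-d}\ge(10\sqrt\gamma)^{-d}$.

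Put $f_i(x)=\ip{v_i}x-1+2\gamma$ and $\Gamma_i=\{x\in B:\ip{v_i}x\ge1-\gamma\}$. Every $x\in B$ satisfies $\|x-v_j\|^2\le2-2\ip{v_j}x$. For $x\in\Gamma_i$ this gives $\|x-v_i\|\le\sqrt{2\gamma}$. For $j\ne i$ we then have $\|x-v_j\|\ge(4-\sqrt2)\sqrt\gamma>\sqrt{6\gamma}$, and so $f_j(x)<-\gamma$.

Each $\Gamma_i$ contains a cone of height $\gamma$ over a $(d-1)$-dimensional ball of radius $\sqrt\gamma$. Thus $\vol(\Gamma_i)\ge\gamma^{(d+1)/2}\vol(B)/(2d)$. The sets therefore occupy at least a $\gamma5^{-d}/(2d)\ge5^{-d}/(2d^2)$ fraction of $B$. For $d\ge7$ this is at least $10^{-d}$.
\end{proof}

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:volume}]
The second part is Lemma~\ref{lem:caps}. For the first part, take $\kappa$ and $\gamma_0$ from Theorem~\ref{thm:heavy} with $\eta/2$ in place of $\eta$. Then $\kappa\le\eta/4$. List the regions $R$ with
\[
\vr(R\cap2B)\ge\tfrac12\gamma^{1/2+3\eta/4}.
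\]
There are at most $(4\gamma^{-1/2-3\eta/4})^d$ of them. After decreasing $\gamma_0$, this is at most $\gamma^{-(1/2+\eta)d}$.

Suppose that the part of $U_\gamma(\cL)$ outside the listed regions has volume more than $\gamma^{\kappa d}\vol(B)$. A maximal $\gamma$-separated subset $Q$ of this part has at least $\gamma^{-(1-\kappa)d}$ points. By Theorem~\ref{thm:heavy}, some region $R$ contains at least $\gamma^{(-1/2+\eta/2+\kappa)d}$ of them. The open balls of radius $\gamma/2$ around these points are disjoint and lie in $R\cap2B$. So $R$ is listed, contrary to the choice of $Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ts}]
For $d\ge1/\gamma$, the lower bound follows from Lemma~\ref{lem:caps}. For $d<1/\gamma$, it follows from \eqref{eq:old} if $2\gamma\sqrt d\le1$, and it is trivial otherwise.

For the upper bound, take $\kappa\le1/8$ and $\gamma_0<1$ from Theorem~\ref{thm:heavy} with $\eta=1/4$. We claim that
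\begin{equation}\label{eq:high}
\TS(d,\gamma')\le(\gamma')^{-(1-\kappa)d}\qquad\text{whenever }\gamma'\le\gamma_0\text{ and }d\ge(\gamma')^{-9}.
\end{equation}
Indeed, a totally separable packing is $\gamma'$-separated. If it were larger than this, Theorem~\ref{thm:heavy} would put at least $(\gamma')^{-d/8}>1$ of its points in one region.

Now let $d$ and $\gamma$ be arbitrary, and put $\gamma'=\mu^{-1/9}$. Then $\gamma'\ge\gamma$ and $d\ge(\gamma')^{-9}$. If $\gamma'>\gamma_0$, then $\mu$ is bounded by a constant, and \eqref{eq:old} suffices. Otherwise, cover $B$ by at most $(3\gamma'/\gamma)^d$ balls of radius $\gamma/\gamma'$. After rescaling, the points of a $(d,\gamma)$-totally-separable packing in one such ball form a $(d,\gamma')$-totally-separable packing. By \eqref{eq:high},
\[
\TS(d,\gamma)\le\left(\frac{3\gamma'}\gamma\right)^d(\gamma')^{-(1-\kappa)d}=\left(\frac3{\gamma\,\mu^{\kappa/9}}\right)^d.\qedhere
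\]
\end{proof}

\section{Learning against a smoothed adversary}\label{sec:smooth}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:smooth}]
Apply Theorem~\ref{thm:volume} with $\eta/2$ to the first layer $\cL$ of the target. This gives a list of at most $N=\gamma^{-(1/2+\eta/2)d}$ regions, and we may assume that each of them meets $U_\gamma(\cL)$. The learner knows $N$, but not the list.

Split the list recursively, each time by a neuron that separates two of the remaining regions. Label each leaf by the output of the network on its region. We obtain a decision tree with at most $N$ leaves that agrees with the network on the listed regions. (If the list is empty, take a single leaf.)

Each neuron $f(x)=\ip wx+b$ in the tree cuts $B$, so $|b|\le1$. Consider the Perceptron run on the examples $((x_t,1),\sign f(x_t))$. It makes at most $4/\gamma^2$ mistakes \cite{Nov}. Given the set of rounds in which it errs, one can simulate it from the instances alone, and recover $\sign f(x_t)$ in every round.

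An expert is specified by a binary tree with at most $N$ leaves, a label for each leaf, and a set of at most $4/\gamma^2$ rounds for each internal node. It simulates one Perceptron per internal node in this way, and predicts by following the tree. The number of experts is at most $8^N(T+1)^{4N/\gamma^2}$. On every run of the game, some expert is correct whenever $x_t$ lies in a listed region.

Let $J$ be the number of the other rounds. By smoothness, $\E J\le T\gamma^{\kappa d}/\sigma$. Weighted Majority \cite{LW} over these experts makes at most
\[
3J+3\log_2\bigl(8^N(T+1)^{4N/\gamma^2}\bigr)=3J+O\bigl(N\gamma^{-2}\log T\bigr)
\]
mistakes. For small $\gamma_0$, the last term is at most $\gamma^{-(1/2+\eta)d}\log T$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:smooth}]
Take $f_i$ and $\Gamma_i$ from Lemma~\ref{lem:caps}, and choose independent uniform signs $y_1,\dots,y_n$. The function
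\[
x\mapsto\sign\Bigl(\sum_iy_i\bigl(\sign f_i(x)+1\bigr)\Bigr)
\]
is computed by a network with one hidden layer, and it equals $y_i$ on $\Gamma_i$. Draw the instances independently and uniformly from $\bigcup_i\Gamma_i$. This adversary is $10^{-d}$-smooth.

In each of the first $n/2$ rounds, with probability at least $1/2$ the instance falls in a set $\Gamma_i$ that has not been visited. The learner then errs with probability $1/2$. So for some choice of signs, the expected number of mistakes is at least $T/4$.
\end{proof}

\section{Open questions and future work}

\paragraph{The worst-case exponent.}
Is $\TS(d,\gamma)=\gamma^{-(1/2+o(1))d}$ when $d$ is large in terms of $\gamma$? Theorem~\ref{thm:volume} shows that in any counterexample, almost all the regions together hold only a $\gamma^{\Omega(d)}$ fraction of the ball in points with margin $\gamma$. Our iteration makes too many sparse steps on such configurations.

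\paragraph{The threshold dimension.}
The grid and the caps give the same count, up to $2^{O(d)}$, at $d=1/\gamma$. Does Theorem~\ref{thm:volume} hold for all $d\ge1/\gamma$? The full strength of the assumption $d\ge\gamma^{-9}$ is used only in Lemma~\ref{lem:stable}.

\begin{thebibliography}{99}\small

\bibitem{AGM} S.~Artstein-Avidan, A.~Giannopoulos and V.~Milman. \emph{Asymptotic Geometric Analysis, Part I}. AMS, 2015.

\bibitem{AFM} S.~Arya, G.~da Fonseca and D.~Mount. Economical convex coverings and applications. arXiv:2303.08349, 2023.

\bibitem{BBKP} K.~Bangachev, G.~Bresler, J.~Kogan and Y.~Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.

\bibitem{BPS} S.~Ben-David, D.~P\'al and S.~Shalev-Shwartz. Agnostic online learning. \emph{COLT}, 2009.

\bibitem{BL} K.~Bezdek and Z.~L\'angi. On separability in discrete geometry. arXiv:2407.20169, 2024.

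\bibitem{BM} J.~Bourgain and V.~Milman. New volume ratio properties for convex symmetric bodies in $\R^n$. \emph{Invent. Math.} 88, 1987.

\bibitem{BLM} M.~Bun, R.~Livni and S.~Moran. An equivalence between private classification and online prediction. \emph{FOCS}, 2020.

\bibitem{DMM} A.~Daniely, I.~Mehalel and E.~Mossel. Online learning of neural networks. arXiv:2505.09167, 2025.

\bibitem{DoMM} I.~Doron-Arad, I.~Mehalel and E.~Mossel. Online realizable regression and applications for ReLU networks. arXiv:2602.19172, 2026.

\bibitem{Dud} R.~Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory} 10, 1974.

\bibitem{FF} G.~Fejes T\'oth and L.~Fejes T\'oth. On totally separable domains. \emph{Acta Math. Acad. Sci. Hungar.} 24, 1973.

\bibitem{FMZ} M.~Fradelizi, M.~Madiman and A.~Zvavitch. Sumset estimates in convex geometry. arXiv:2206.01565, 2022.

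\bibitem{HRS} N.~Haghtalab, T.~Roughgarden and A.~Shetty. Smoothed analysis with adaptive adversaries. \emph{FOCS}, 2021.

\bibitem{Ker} G.~Kert\'esz. On totally separable packings of equal balls. \emph{Acta Math. Hungar.} 51, 1988.

\bibitem{LR} T.~Leighton and S.~Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{J. ACM} 46, 1999.

\bibitem{LW} N.~Littlestone and M.~Warmuth. The weighted majority algorithm. \emph{Inform. and Comput.} 108, 1994.

\bibitem{Mac} A.~Macbeath. A theorem on non-homogeneous lattices. \emph{Ann. of Math.} 56, 1952.

\bibitem{MS} M.~Malliaris and S.~Shelah. Regularity lemmas for stable graphs. \emph{Trans. Amer. Math. Soc.} 366, 2014.

\bibitem{Mil} V.~Milman. In\'egalit\'e de Brunn--Minkowski inverse et applications \`a la th\'eorie locale des espaces norm\'es. \emph{C. R. Acad. Sci. Paris} 302, 1986.

\bibitem{Min} G.~Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.} 29, 1962.

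\bibitem{Nov} A.~Novikoff. On convergence proofs on perceptrons. \emph{Symposium on the Mathematical Theory of Automata}, 1962.

\bibitem{Pet} G.~Petridis. New proofs of Pl\"unnecke-type estimates for product sets in groups. \emph{Combinatorica} 32, 2012.

\bibitem{RST} A.~Rakhlin, K.~Sridharan and A.~Tewari. Online learning: stochastic, constrained, and smoothed adversaries. \emph{NeurIPS}, 2011.

\bibitem{RS} C.~Rogers and G.~Shephard. The difference body of a convex body. \emph{Arch. Math.} 8, 1957.

\bibitem{Ruz} I.~Ruzsa. The Brunn--Minkowski inequality and nonconvex sets. \emph{Geom. Dedicata} 67, 1997.

\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
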